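# The Oblivious Transfer Capacity of the Wiretapped Binary Erasure Channel under Slow Block Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study string oblivious transfer between honest-but-curious Alice and Bob over a binary erasure broadcast channel that also reaches an eavesdropper, Eve. The erasure probabilities of Bob and Eve are redrawn independently from block to block, and Bob's takes finitely many values. When the blocks are long and numerous, we determine the 1-private capacity for every joint law of the two probabilities, and the 2-private capacity when they are independent. Both capacities are optimizations over couplings of Bob's fading law with itself, and they can lie strictly below the known upper bounds. As a special case, we obtain the long-packet limit of the 1-private capacity for negatively correlated erasures. For the memoryless binary channel with negatively correlated erasures, we find the exact 1-private capacity when Eve knows Bob's erasure pattern. When she does not, and Bob's erasure probability is at least 1/2, we determine it to first order near independence.

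## I. Introduction

Two parties who do not trust each other can compute any function of their data securely if they have access to oblivious transfer (OT) [1], and a noisy channel can supply OT [2]. In 1-of-2 string OT, Alice holds two strings and Bob selects one. Bob must learn nothing about the other string, and Alice must learn nothing about his selection. The OT capacity is the largest string length that can be supported per channel use [3]. Ahlswede and Csiszár [4] showed that it equals $\min\{\epsilon_1,1-\epsilon_1\}$ for a binary erasure channel with erasure probability $\epsilon_1$. Rao and Prabhakaran [5] improved their general upper bound.

Motivated by wireless channels, Mishra, Dey, Prabhakaran and Diggavi [6] added an eavesdropper, Eve, with an independent erasure channel of parameter $\epsilon_2$. They distinguished 2-privacy, under which Eve may collude with either user, from 1-privacy, under which she acts alone. Their capacities are

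$$
C_{2P}=\epsilon_2\min\{\epsilon_1,1-\epsilon_1\},\qquad C_{1P}=\min\{\epsilon_1,\ \epsilon_2/2,\ \epsilon_2(1-\epsilon_1)\}. \tag{1}
$$

They later gave bounds for a degraded eavesdropper [7]. Pei, Kang and Liu [8] found $C_{1P}$ for all memoryless, nonnegatively correlated erasures. They left the negatively correlated case open.

These results treat channels whose quality is constant in time. We ask how far (1) extends when the quality fades and Alice cannot observe the fading. Two answers suggest themselves. One is to average (1) over the fading, as if a separate protocol were run in each block. The other is to substitute the average erasure probabilities into (1), which is what the known upper bounds give. In general neither is correct. For an independent eavesdropper, the factor $\min\{\epsilon_1,1-\epsilon_1\}$ in $C_{2P}$ becomes

$$
\tfrac12\bigl(1-W_1(\epsilon_1,1-\epsilon_1)\bigr),
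$$

where $W_1$ is the Wasserstein distance between the law of $\epsilon_1$ and its reflection. For 1-privacy we allow any dependence between the fading of Bob and Eve, and the capacity is the value of a linear program.

In our protocol, Bob announces his true erasure pattern together with a decoy that imitates a different fading history. The protocol builds on [4], [6]. From [8] we take the use of overlapping index sets, and of a single key bit to hide the selection from Eve. Ravi, Dey and Viterbo [9] earlier paired strong and weak fading states to obtain OT over Gaussian channels.

The main step is the converse. We couple two runs of an arbitrary interactive protocol that look the same to Alice, and show that the coupling must play the role of the decoy. Comparing the two values of Bob's selection goes back to [4]. Here we also need a secret key bound for an observer whose positions are correlated with the transcript. We obtain it by comparison with a conditionally independent law, a method used by Tyagi and Watanabe [10].

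Section II defines the problem and states the results. Section III proves achievability, and Section IV proves the converses. The appendices evaluate the formulas.

## II. Problem Definition and Statement of Results

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Alice has independent uniform $m$-bit strings $K_0,K_1$. Bob has an independent uniform bit $C$, and $\overline C=1-C$. All parties are honest-but-curious.

**Definition 1 (channel).** Let $(\epsilon_1,\epsilon_2)$ be a random pair in $[0,1]^2$, with $\epsilon_1$ taking finitely many values. The $n$ channel uses form $k=n/b$ blocks of length $b$. Each block draws an independent copy of the pair, which is not announced to anyone. Given that copy, each bit of the block is erased for Bob with probability $\epsilon_1$ and for Eve with probability $\epsilon_2$, all independently and regardless of the inputs. The fading is *slow* if $b=b_n\to\infty$ and $b_n=o(n/\log n)$.

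We assume that $b$ divides $n$, since an incomplete block affects only $o(n)$ positions. Let $X\in\{0,1\}^n$ be the channel input. Let $S$ and $T$ be the sets of positions that Bob and Eve receive. Their outputs are $Y=(S,X_S)$ and $Z=(T,X_T)$.

**Definition 2 (protocol).** Alice and Bob have independent, finite-valued private randomness $M$ and $N$. Before, between and after the channel uses, they exchange finitely many public messages, with transcript $F$. Each message and each channel input is a function of what its sender has seen so far. The final views of Alice, Bob and Eve are

$$
U=(K_0,K_1,M,F),\qquad V=(C,N,F,Y),\qquad W=(F,Z).
$$

Thus $X$ is a function of $U$. Bob computes an estimate $\hat K$ from $V$.

**Definition 3 (capacities [6]).** A rate $R$ is *1-private achievable* if some sequence of protocols has $m/n\to R$ and

$$
P[\hat K\ne K_C]\to0,\quad I(K_{\overline C};V)\to0,\quad I(C;U)\to0,\quad I(K_0,K_1,C;W)\to0. \tag{2}
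$$

It is *2-private achievable* if also $I(K_{\overline C};V,W)\to0$ and $I(C;U,W)\to0$. The suprema of these rates are $C_{1P}$ and $C_{2P}$.

Put $g(a)=\mathbb E[\epsilon_2\mid\epsilon_1=a]$. For a pair $(A,A')$ whose components each have the law of $\epsilon_1$, define

$$
\begin{aligned}
\Gamma_1&=\mathbb E[\min\{A,1-A'\}], & \Gamma_2&=\mathbb E[g(A)(1-A)],\\
\Gamma_3&=\mathbb E[g(A)(1-A')], & \Gamma_4&=\mathbb E[g(A)\min\{A,1-A'\}].
\end{aligned}
$$

Here $A$ represents Bob's true erasure probability and $A'$ represents the decoy. Let

$$
\Gamma=\max\ \min\Bigl\{\Gamma_1,\ \Gamma_2,\ \Gamma_3,\ \tfrac12(\Gamma_2+\Gamma_4)\Bigr\}, \tag{3}
$$

where the maximum is over all such pairs that are exchangeable, meaning that $(A',A)$ has the same law as $(A,A')$. This is a finite linear program.

**Theorem 1.** *Under slow fading, $C_{1P}=\Gamma$. For a fixed block length $b$, $|C_{1P}-\Gamma|=O(b^{-1/2})$, with a constant depending only on the law of $\epsilon_1$.*

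**Theorem 2.** *Suppose that $\epsilon_1$ and $\epsilon_2$ are independent, and let*

$$
d=\int_0^1\min\{P[\epsilon_1>u],\,P[1-\epsilon_1>u]\}\,du=\tfrac12\bigl(1-W_1(\epsilon_1,1-\epsilon_1)\bigr).
$$

*Under slow fading,*

$$
C_{2P}=\mathbb E[\epsilon_2]\,d,\qquad C_{1P}=\min\Bigl\{d,\ \tfrac12\,\mathbb E[\epsilon_2]\,(1-\mathbb E[\epsilon_1]+d)\Bigr\}.
$$

Constant erasure probabilities give back (1). Taking $\epsilon_2=1$ shows that $d$ is the capacity when Eve receives no channel bits. We have $d\le\min\{\mathbb E\epsilon_1,1-\mathbb E\epsilon_1\}$, with equality exactly when one of $\epsilon_1$ and $1-\epsilon_1$ stochastically dominates the other.

For example, let $\epsilon_2=1$, and let $\epsilon_1$ equal $1$ with probability $1/4$ and $1/3$ otherwise. Running the protocol of [4] in each block gives rate $1/4$. The upper bounds of [4]–[6], applied with a block as one channel letter, give $1/2$ (Appendix B). The capacity is $1/3$.

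Next, suppose that $\epsilon_1$ takes only the values $0$ and $1$. Write

$$
\epsilon=P[\epsilon_1=1]\in(0,1),\qquad \bar\epsilon=1-\epsilon,\qquad p=g(0),\qquad q=g(1).
$$

Eve misses a bit with probability $p$ when Bob receives it, and with probability $q$ when he does not. The erasures are negatively correlated when $q<p$.

**Corollary 1.** *If $\epsilon_1\in\{0,1\}$ and $q<p$, the 1-private capacity under slow fading is*

$$
\Gamma=\min\Bigl\{\epsilon,\ \frac{p\bar\epsilon+q\epsilon}{2},\ \frac{p^2\bar\epsilon}{2p-q}\Bigr\}. \tag{4}
$$

*This is also the limit, as $b\to\infty$, of the 1-private capacity per bit of the memoryless channel that erases whole $b$-bit packets with these probabilities.*

For $b=1$ we obtain the memoryless binary channel of [8]. When $q<p$ and $\epsilon\ge1/2$, the bounds proved there are

$$
q\bar\epsilon\le C_{1P}\le\min\{p\bar\epsilon,\ (p\bar\epsilon+q\epsilon)/2\}. \tag{5}
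$$

Our method also applies to this channel.

**Theorem 3.** *Let $b=1$ and $0<q<p\le1$.*

*(a) If Eve's view also contains $S$, the 1-private capacity is exactly (4).*

*(b) Let Eve's view be as in Definition 2, and let $\epsilon\ge1/2$. With $L=\frac{\log e}{q(1-q)}$,*

$$
\frac{(p-q)^2}{2p-q}\ \le\ \frac{C_{1P}}{\bar\epsilon}-q\ \le\ 2\sqrt L\,(p-q)^{3/2}+L(p-q)^2 .
$$

The gap in (5) is linear in $p-q$. Part (b) removes that first-order gap as $p\downarrow q$ with $q$ fixed. We do not determine the exact capacity in the setting of (b), nor $C_{2P}$ under dependent fading.

## III. Proof of Achievability

In [4], Bob announces a set of received positions and a set of erased positions, in an order that Alice cannot identify. If this is done in each block with sets of equal size, a block that is fully received or fully erased is useless. We allow the two sets to have very different sizes within a block. Privacy requires only that their joint law be the same whichever of them is real.

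Fix an exchangeable pair $(A,A')$. Define a *reference law* for $(A,A',S,S')$ on one block as follows. Draw independent uniform $\xi_i\in[0,1]$, independent of $(A,A')$, and put

$$
S=\{i:\xi_i>A\},\qquad S'=\{i:1-\xi_i>A'\}. \tag{6}
$$

Then $(A,S)$ has the law of Bob's erasure probability and received set. The pair $(S,S')$ is exchangeable, and

$$
P[i\in S'\setminus S\mid A,A']=\min\{A,1-A'\}.
$$

For $B\subseteq[n]$, let $X^{B}$ be $X$ with the entries outside $B$ set to zero. The following standard calculation provides the privacy amplification.

**Lemma 1.** *Fix sets $S_0,S_1,O\subseteq[n]$. Let $X$ be uniform, let $G_0,G_1$ be independent uniform binary $m\times n$ matrices, and put $\kappa_j=G_jX^{S_j}$.*

*(a) Except with probability $2^{m-|S_j\setminus O|}$ over the matrices, $\kappa_j$ is uniform and independent of $X_O$.*

*(b) The same holds for $(\kappa_0,\kappa_1)$, except with probability*

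$$
2^{m-|S_0\setminus O|}+2^{m-|S_1\setminus O|}+2^{2m-|(S_0\cup S_1)\setminus O|}.
$$

*Proof.* A linear function of $X$ is uniform given $X_O$ unless a nonzero combination of its coordinates has zero coefficients everywhere outside $O$. Consider $v_0\cdot\kappa_0+v_1\cdot\kappa_1$. Its coefficients are independent fair bits on $S_0$, on $S_1$, or on $S_0\cup S_1$, according to whether only $v_0$, only $v_1$, or both are nonzero. Take a union bound over $(v_0,v_1)$. ∎

**Protocol 1.** The parameters are $(A,A')$, a small $\gamma>0$, and $m=\lfloor nR\rfloor$.

1. **Alice** transmits a uniform $X$.
2. **Bob** announces the positions he received in the first $\lceil\gamma k\rceil$ blocks. Both parties compute the parity $\kappa_*$ of those bits. In the remaining steps, $S$ refers to the other blocks only.
3. **Bob** treats each remaining block separately. He samples $(A,A',S')$ from the reference law, conditioned on his received set in that block. Let $S'$ also denote the union of these decoy sets.
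4. **Bob** draws a private uniform bit $D$, and sets $S_D=S$ and $S_{1-D}=S'$. He sends $S_0$, $S_1$ and $C\oplus D\oplus\kappa_*$.
5. **Alice** recovers $C\oplus D$. She announces $G_0,G_1$ as in Lemma 1, and sends $K_j\oplus\kappa_{j\oplus C\oplus D}$ for $j=0,1$.
6. **Bob** computes $\kappa_D$ and recovers $K_C$.

Let $\Delta$ be the smallest gap between two values of $\epsilon_1$. For fixed $b$, put $\zeta=4e^{-b\Delta^2/2}$. Put $\zeta=0$ instead if the fading is slow, or if $\epsilon_1$ is constant or $\{0,1\}$-valued.

**Lemma 2.** *Every positive $R<\min\{\Gamma_1,\Gamma_2,\Gamma_3,(\Gamma_2+\Gamma_4)/2\}-\zeta$ is 1-private achievable, even if Eve is told Bob's received set. If $\epsilon_1$ and $\epsilon_2$ are independent, every positive $R<\Gamma_4-\zeta$ is 2-private achievable.*

*Proof.* Bob always decodes correctly. We estimate the sizes of the relevant sets and then verify the privacy conditions.

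*1) Set sizes.* Suppose first that, in step 3, Bob used the true $\epsilon_1$ as $A$ and sampled $(A',S')$ given $(A,S)$. Then $T$ would be independent of $(A',S,S')$ given $A$. The expected fractions of a block occupied by

$$
S'\setminus S,\qquad S\setminus T,\qquad S'\setminus T,\qquad S'\setminus(S\cup T) \tag{7}
$$

would be $\Gamma_1,\Gamma_2,\Gamma_3,\Gamma_4$, respectively.

In the actual protocol, $(A,S)$ and $(\epsilon_1,S)$ have the same law. By Hoeffding's inequality, each of $A$ and $\epsilon_1$ equals the possible value nearest to the observed erasure fraction, except with probability $2e^{-b\Delta^2/2}$. If $\epsilon_1$ is constant or $\{0,1\}$-valued, there is no exception. The two samplers can be coupled to agree whenever $A=\epsilon_1$. Hence the expected fractions change by at most $\zeta+o(1)$.

The blocks are independent and $k/\log n\to\infty$. Each of the four fractions is therefore within $\gamma$ of its mean, except with probability $e^{-\Omega(k)}=o(1/n)$.

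*2) Privacy against Alice.* The pair $(S,S')$ has exactly its reference law, which is exchangeable. So $(S_0,S_1)$ is independent of $D$, also jointly with the announcement in step 2. Alice sees $C$ only through $C\oplus D$, and thus $I(C;U)=0$. If $\epsilon_1$ and $\epsilon_2$ are independent, Eve's received set is independent of $(C,U)$. Then $I(C;U,W)=0$ as well.

*3) Privacy against Eve.* Let $\Sigma$ consist of all the erasure patterns, Bob's private randomness and the two matrices. It is independent of $(K_0,K_1,C,X)$.

Apply Lemma 1(b) with $O=T$. The set $(S\cup S')\setminus T$ is the disjoint union of the second and fourth sets in (7). So, for small $\gamma$, the conclusion of that lemma holds except on a set of values of $\Sigma$ of probability $o(1/n)$. Since $\Gamma_2>0$, Eve also misses a bit of the parity $\kappa_*$, except with probability $o(1/n)$.

For every remaining value of $\Sigma$, the triple $(\kappa_*,\kappa_0,\kappa_1)$ is uniform and independent of Eve's channel bits. The three encrypted messages are then uniform whatever $(K_0,K_1,C)$ may be. Therefore

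$$
I(K_0,K_1,C;W,\Sigma)\le(2m+1)\,o(1/n)\to0 .
$$

*4) Privacy against Bob.* The string $K_{\overline C}$ is encrypted with $\kappa_{1-D}$, which is computed from $X_{S'}$. Given $\Sigma$, everything else in Bob's view is determined by $C$, $K_C$ and his received bits. Lemma 1(a) with $O=S$, together with $R<\Gamma_1-\zeta$, gives $I(K_{\overline C};V)\le m\cdot o(1/n)\to0$.

For 2-privacy, use $O=S\cup T$ and $R<\Gamma_4-\zeta$. Under independence, $\Gamma_4\le\Gamma_1$ and $\Gamma_4\le\Gamma_3=\Gamma_2$. The conditions needed in part 3 therefore hold too. ∎

## IV. Proof of Converse

Fix a sequence of protocols satisfying (2), with $m=O(n)$. A *run with choice $c$* is the protocol conditioned on $C=c$. Since $C$ is uniform, the decoding and string secrecy conditions hold in each run. We write $\bar c=1-c$.

### A. A bound for an arbitrary observed set

In a run with choice $c$, the law of $(U,Y)$ has the form

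$$
P(u,y)=\alpha(u)\,\beta(y,f)\,P_S(s)\,\mathbb 1[y\text{ agrees with }x\text{ on }s]. \tag{8}
$$

Here $f$ and $x$ are determined by $u$, and $s$ is part of $y$. The factor $\alpha(u)$ is the probability of Alice's strings and randomness, multiplied by the indicator that her messages in $f$ follow the protocol. The factor $\beta(y,f)$ is the probability over $N$ that Bob's messages in $f$ follow the protocol.

Before $N$ is summed out, the same factorization shows that $N$ and $U$ are independent given $(Y,F)$. Fano's inequality then gives

$$
H(K_c\mid F,Y)=o(n). \tag{9}
$$

The next lemma extends the secret key bound of [11], [12], for erasure channels, to an observed set that may depend on the whole execution.

**Lemma 3.** *In a run with choice $c$, let $J\subseteq[n]$ be a random set having any joint law with $(U,Y)$. Then*

$$
I(U;Y\mid F,J,X_J)\le\mathbb E|S\setminus J|+I(J;U,Y\mid S).
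$$

*Proof.* Consider a second experiment. Draw $(S,J)$ in advance from their joint law. Run the protocol with received set $S$, but give Bob fresh fair bits at the positions of $S\setminus J$. The resulting law is

$$
Q(u,y,j)=\alpha(u)\,\beta(y,f)\,P_{SJ}(s,j)\,2^{-|s\setminus j|}\,\mathbb 1[y\text{ agrees with }x\text{ on }s\cap j].
$$

Comparison with (8) gives

$$
D(P_{UYJ}\|Q)=\mathbb E|S\setminus J|+\mathbb E\log\frac{P(J\mid U,Y)}{P(J\mid S)},
$$

which is the right side of the claim.

Let $\Omega=(F,J,X_J)$. For a fixed value of $\Omega$, the expression for $Q$ is a function of $u$ times a function of $y$. So $U$ and $Y$ are independent given $\Omega$ under $Q$. Consequently

$$
\begin{aligned}
D(P_{UYJ}\|Q)={}&I(U;Y\mid\Omega)+D(P_\Omega\|Q_\Omega)\\
&+D(P_{U|\Omega}\|Q_{U|\Omega}\mid P_\Omega)+D(P_{Y|\Omega}\|Q_{Y|\Omega}\mid P_\Omega),
\end{aligned}
$$

and the last three terms are nonnegative. ∎

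Eve's set $T$ is independent of $(U,Y)$ given $S$. Lemma 3 thus gives $I(U;Y\mid F,Z)\le\mathbb E|S\setminus T|$. Combining this with (9) and secrecy against Eve, we get

$$
m\le H(K_c\mid F,Z)+o(n)\le\mathbb E|S\setminus T|+o(n), \tag{10}
$$

$$
2m\le H(K_0,K_1\mid F,Z)+o(n)\le\mathbb E|S\setminus T|+H(K_{\bar c}\mid F,Y,Z)+o(n). \tag{11}
$$

### B. Coupling the two runs

By $I(C;U)\to0$ and Pinsker's inequality, the laws of $U$ in the two runs are at total variation distance $\tau\to0$. Couple the two copies of $U$ so that they differ with probability $\tau$. Given both copies, draw the remaining variables of the two runs independently, each from its conditional law given its own copy of $U$.

Each run keeps its correct law. Unprimed variables will belong to the run with choice $c$, and primed variables to the run with choice $\bar c$. We use the same coupling for $c=0$ and $c=1$.

The string that Bob must not learn in one run is the string he decodes in the other. This gives the following bound.

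**Lemma 4.** *For every random set $J$ jointly distributed with the two runs,*

$$
H(K_{\bar c}\mid F,J,X_J)\le\mathbb E|S'\setminus J|+I(J;U',Y')+o(n),
$$

*where the $o(n)$ term does not depend on $J$.*

*Proof.* Since $S'$ is part of $Y'$, we have $I(J;U',Y'\mid S')\le I(J;U',Y')$. Lemma 3 and (9), applied to the primed run, therefore give the stated bound for $H(K'_{\bar c}\mid F',J,X'_J)$.

Let $\mathcal E$ be the event $U=U'$. Conditioning on whether it occurs gives

$$
\begin{aligned}
H(K_{\bar c}\mid F,J,X_J)&\le1+\tau m+(1-\tau)H(K'_{\bar c}\mid F',J,X'_J,\mathcal E)\\
&\le1+\tau m+H(K'_{\bar c}\mid F',J,X'_J).
\end{aligned}
$$

Finally, $1+\tau m=o(n)$. ∎

### C. Proof of Theorems 1 and 2

Let $\Theta=(\Theta_1,\dots,\Theta_k)$ and $\Theta'$ list Bob's erasure probabilities in the two runs. Let $(A,A')=(\Theta_j,\Theta'_j)$ for a uniformly chosen block $j$. Both components have the law of $\epsilon_1$. In this subsection, $\Gamma_1,\dots,\Gamma_4$ refer to this pair.

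We write $\lesssim$ for an inequality that holds up to an additive $O(n/\sqrt b)+o(n)$. We use three facts.

1. Both $k$ and $H(\Theta)$ are $O(n/b)$.
2. Given $\Theta$, the set $T$ is independent of $(U,Y)$ and of the primed run, jointly. It misses each position of block $j$ with probability $g(\Theta_j)$. In particular, $I(T;U',Y')\le H(\Theta)$.
3. The number of positions of $S$ in block $j$ differs from $b(1-\Theta_j)$ by at most $\sqrt b/2$ in expected absolute value. The same holds for $S'$ and $\Theta'_j$.

Fact 2 holds because Eve's erasures do not affect the protocol, and the primed run depends on the unprimed run only through $U$. Fact 3 follows from the binomial variance. Since it bounds an absolute deviation, it still applies when a block count is multiplied by any random weight in $[0,1]$.

*The chosen string against Eve.* Inequality (10) reads

$$
m\lesssim n\Gamma_2. \tag{12}
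$$

*The other string against Eve.* Lemma 4 with $J=T$ gives

$$
m\lesssim H(K_{\bar c}\mid F,Z)\lesssim\mathbb E|S'\setminus T|\lesssim n\Gamma_3. \tag{13}
$$

*The other string against Bob.* Let $\Lambda$ be the union of the blocks with $\Theta_j<1-\Theta'_j$. Then $H(\Lambda)\le k$. Lemma 4 with $J=\Lambda$ gives

$$
\begin{aligned}
m\lesssim H(K_{\bar c}\mid F,Y)&\le H(\Lambda,X_\Lambda\mid Y)+H(K_{\bar c}\mid F,\Lambda,X_\Lambda)\\
&\lesssim\mathbb E|\Lambda\setminus S|+\mathbb E|S'\setminus\Lambda|\ \lesssim\ n\Gamma_1.
\end{aligned} \tag{14}
$$

In the last step, a block inside $\Lambda$ contributes $b\Theta_j$ and a block outside contributes $b(1-\Theta'_j)$, up to the deviations in Fact 3. By the choice of $\Lambda$, each contributes the smaller of these two numbers.

*The other string against Bob and Eve together.* Take $J=\Lambda\cup T$. Then $I(J;U',Y')\le k+H(\Theta)$, and

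$$
\begin{aligned}
H(K_{\bar c}\mid F,Y,Z)&\le H(J,X_J\mid Y,Z)+H(K_{\bar c}\mid F,J,X_J)\\
&\lesssim\mathbb E|\Lambda\setminus(S\cup T)|+\mathbb E|S'\setminus(\Lambda\cup T)|\ \lesssim\ n\Gamma_4.
\end{aligned} \tag{15}
$$

Here Fact 2 multiplies the contribution of block $j$ by $g(\Theta_j)$. Substituting (15) into (11) gives

$$
2m\lesssim n(\Gamma_2+\Gamma_4). \tag{16}
$$

Exchanging $c$ and $\bar c$ proves (12)–(14) and (16) for the pair $(A',A)$. Each $\Gamma_i$ is linear in the law of the pair. The four inequalities therefore hold for the equal mixture of the two laws, which is exchangeable. Hence $m\lesssim n\Gamma$. Together with Lemma 2, this proves Theorem 1.

Now let $\epsilon_1$ and $\epsilon_2$ be independent, so that $\Gamma_4=\mathbb E[\epsilon_2]\Gamma_1$. A 2-private protocol has $m\lesssim H(K_{\bar c}\mid F,Y,Z)$. By (15), $m\lesssim n\,\mathbb E[\epsilon_2]\Gamma_1$. Appendix A shows that the largest value of $\Gamma_1$ is $d$, and that an exchangeable pair attains it. With Lemma 2, this gives $C_{2P}=\mathbb E[\epsilon_2]d$. Appendix A also evaluates (3), which completes the proof of Theorem 2. ∎

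### D. Proof of Theorem 3

Let $b=1$, and write $K=K_{\bar c}$. In both parts, achievability follows from Lemma 2 with $\zeta=0$ and from (4). For $\epsilon\ge1/2$, Appendix A shows that (4) equals

$$
\frac{p^2\bar\epsilon}{2p-q}=\bar\epsilon\Bigl(q+\frac{(p-q)^2}{2p-q}\Bigr).
$$

For the converses, we interpolate between Eve alone and Bob and Eve together. For $0\le\theta\le p$, form $T_\theta$ by adding each position of $S\setminus T$ to $T$ independently with probability $1-\theta/p$. Thus $T_p=T$ and $T_0=S\cup T$.

Given $S$, these sets are independent of $(U,Y,U',Y')$. The set $T_\theta$ misses positions independently, with probability $\theta$ inside $S$ and $q$ outside. Bounding the binary divergence by the $\chi^2$ divergence gives

$$
I(T_\theta;U',Y')\le I(T_\theta;S)\le n\bar\epsilon\,D(\theta\|q)\le n\bar\epsilon L(\theta-q)^2 .
$$

Define $\omega\in[0,1]$ by $\mathbb E|S\cap S'|=n\bar\epsilon\,\omega$. Lemma 4 now gives, uniformly in $\theta$,

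$$
H(K\mid F,T_\theta,X_{T_\theta})\le n\bar\epsilon\bigl[q+(\theta-q)\omega+L(\theta-q)^2\bigr]+o(n). \tag{17}
$$

*Part (a).* Lemma 4 with $J=[n]$ gives $H(K\mid F,X)=o(n)$. Hence

$$
H(K\mid F,Y)\le n\epsilon+o(n),\qquad H(K\mid F,Y,Z)\le nq\epsilon+o(n).
$$

Secrecy against Bob and (11) give the first two bounds in (4).

For the third bound, put $\lambda=q/p$ and

$$
\Omega_\theta=(F,S,T_\theta,X_{T_\theta}),\qquad\psi(\theta)=H(X\mid\Omega_\theta),\qquad\phi(\theta)=H(X\mid\Omega_\theta,K).
$$

The chain rule gives

$$
H(K\mid\Omega_\theta)=\psi(\theta)-\phi(\theta)+H(K\mid F,S,X). \tag{18}
$$

We claim that

$$
\phi(q)\le\lambda\phi(p)+(1-\lambda)\phi(0). \tag{19}
$$

Fix $S=s$ and $T=t$, and let $B=s\setminus t$. For $i\in B$, put

$$
\eta_i=H(X_i\mid F,K,X_t,X_{B\cap[i-1]},S=s).
$$

The average of $\sum_{i\in B}\eta_i$ over $(s,t)$ is $\phi(p)-\phi(0)$. For any $B'\subseteq B$, the chain rule and the removal of conditioning give

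$$
H(X_{B'}\mid F,K,X_t,X_{B\setminus B'},S=s)\le\sum_{i\in B'}\eta_i .
$$

Take $B'=s\setminus T_q$, which retains each element of $B$ with probability $\lambda$. The left side averages to $\phi(q)-\phi(0)$, and the right side to $\lambda(\phi(p)-\phi(0))$. This proves (19).

In part (a), Eve's view is $\Omega_p$. Also $H(X_S\mid\Omega_p)=\psi(p)-\psi(0)$. Secrecy against Eve and (9) therefore give

$$
m\le H(K\mid\Omega_p)+o(n),\qquad 2m\le\psi(p)-\psi(0)+H(K\mid\Omega_0)+o(n).
$$

Add these with weights $\lambda$ and $1-\lambda$, and apply (18) and (19). The result is

$$
(2-\lambda)m\le\psi(p)-\psi(q)+H(K\mid\Omega_q)+o(n).
$$

Here $\psi(p)-\psi(q)\le\mathbb E|T_q\setminus T|=n\bar\epsilon(p-q)$. By (17), $H(K\mid\Omega_q)\le n\bar\epsilon q+o(n)$. So $(2-\lambda)m\le np\bar\epsilon+o(n)$, which is the third bound in (4).

*Part (b).* Put $r=m/(n\bar\epsilon)$. We may assume $\lim r\ge q$, since otherwise there is nothing to prove. Secrecy against Eve and (17) with $\theta=p$ give

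$$
r\le q+(p-q)\omega+L(p-q)^2+o(1). \tag{20}
$$

The pair $(T_\theta,X_{T_\theta})$ can be generated from $(Y,Z)$ with fresh randomness. So (17) also bounds $H(K\mid F,Y,Z)$. Choose $\theta=q-\omega/(2L)$, which lies in $[0,q]$. Then (11) gives

$$
2r\le p+q-\frac{\omega^2}{4L}+o(1).
$$

It follows that $\omega\le2\sqrt{L(p-q)}+o(1)$. Substituting this into (20) proves the upper bound. ∎

## Appendix A: Evaluation of the Capacity Formula

*Independent fading.* For every coupling $(A,A')$,

$$
\Gamma_1=\int_0^1P[A>u,\ 1-A'>u]\,du\le d .
$$

Let $h$ be the quantile function of $\epsilon_1$, and let $\xi$ be uniform on $[0,1]$. The pair $A=h(\xi)$, $A'=h(1-\xi)$ is exchangeable. Both $A$ and $1-A'$ are nondecreasing in $\xi$. The two events in the integrand are therefore nested, and $\Gamma_1=d$.

Since $g$ is constant,

$$
\Gamma_2=\Gamma_3=\mathbb E[\epsilon_2](1-\mathbb E\epsilon_1),\qquad\Gamma_4=\mathbb E[\epsilon_2]\Gamma_1\le\Gamma_2 .
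$$

The same pair thus maximizes (3), and gives the value in Theorem 2.

The Wasserstein form of $d$ follows from $\min\{a,a'\}=(a+a'-|a-a'|)/2$. The integrals of the two tail functions sum to $1$, and the integral of their absolute difference is $W_1$.

*Proof of Corollary 1.* An exchangeable pair is determined by $x=P[A=1,A'=0]$, which ranges over $[0,\min\{\epsilon,\bar\epsilon\}]$. We have

$$
\Gamma_1=x,\qquad\Gamma_2=p\bar\epsilon,\qquad\Gamma_3=p\bar\epsilon-(p-q)x,\qquad\Gamma_4=qx .
$$

The first two bounds in (4) follow from $x\le\epsilon$. With $\lambda=q/p$, the identity $\lambda\Gamma_3+(1-\lambda)(\Gamma_2+\Gamma_4)=p\bar\epsilon$ gives the third.

Put $x^*=p\bar\epsilon/(2p-q)$, so that $x^*\le\bar\epsilon$. If $x^*\le\epsilon$, as is the case whenever $\epsilon\ge1/2$, then $x=x^*$ attains the third bound, $px^*$. Otherwise take $x=\epsilon$. Then $\Gamma_2\ge\Gamma_3\ge px^*\ge(\Gamma_2+\Gamma_4)/2$, so the smaller of the first two bounds is attained. Theorem 1 now gives the first assertion.

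For packets, take $\epsilon_2\in\{0,1\}$ as well. Every packet protocol is a protocol for the block channel, and Protocol 1 can be run on packets. The bounds of Theorem 1 for fixed $b$ therefore apply. ∎

## Appendix B: The Earlier Upper Bounds

Regard a block as one channel letter, and let $\epsilon_1$ and $\epsilon_2$ be independent. A uniform input gives

$$
I(X;Y\mid Z)=b\,\mathbb E[\epsilon_2](1-\mathbb E\epsilon_1),\qquad H(X\mid Y,Z)=b\,\mathbb E[\epsilon_2]\,\mathbb E\epsilon_1 .
$$

So the bound $\min\{\max I(X;Y\mid Z),\max H(X\mid Y,Z)\}$ of [6] is at least $\mathbb E[\epsilon_2]\min\{\mathbb E\epsilon_1,1-\mathbb E\epsilon_1\}$ per bit.

The two-party bound of [5], which strengthens that of [4], is

$$
\max_{P_X}\ \min_{Q-X-Y}\ \bigl[I(X;Q\mid Y)+I(X;Y\mid Q)\bigr].
$$

For uniform $X$, the bracket equals $b\,\mathbb E\epsilon_1-H(X\mid Q)+2H(X_S\mid S,Q)$. Shearer's inequality gives $H(X_S\mid S,Q)\ge(1-\mathbb E\epsilon_1)H(X\mid Q)$. Since $0\le H(X\mid Q)\le b$, the bracket is at least $b\min\{\mathbb E\epsilon_1,1-\mathbb E\epsilon_1\}$. Thus none of these bounds detects the loss due to fading in Theorem 2.

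## References

[1] J. Kilian, "Founding cryptography on oblivious transfer," *Proc. ACM STOC*, 1988.

[2] C. Crépeau and J. Kilian, "Achieving oblivious transfer using weakened security assumptions," *Proc. IEEE FOCS*, 1988.

[3] A. C. A. Nascimento and A. Winter, "On the oblivious-transfer capacity of noisy resources," *IEEE Trans. Inf. Theory*, vol. 54, no. 6, 2008.

[4] R. Ahlswede and I. Csiszár, "On oblivious transfer capacity," in *Information Theory, Combinatorics, and Search Theory*, LNCS 7777, 2013. Preliminary version in *Proc. IEEE ISIT*, 2007.

[5] K. S. Rao and V. M. Prabhakaran, "A new upperbound for the oblivious transfer capacity of discrete memoryless channels," *Proc. IEEE ITW*, 2014, arXiv:1405.2049.

[6] M. Mishra, B. K. Dey, V. M. Prabhakaran and S. Diggavi, "The oblivious transfer capacity of the wiretapped binary erasure channel," *Proc. IEEE ISIT*, 2014, arXiv:1404.6614.

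[7] M. Mishra, B. K. Dey, V. M. Prabhakaran and S. Diggavi, "Wiretapped oblivious transfer," *IEEE Trans. Inf. Theory*, 2017, arXiv:1604.05668.

[8] T. Pei, W. Kang and N. Liu, "Capacity results for the wiretapped oblivious transfer," arXiv:2207.06363, 2022.

[9] J. Ravi, B. K. Dey and E. Viterbo, "Oblivious transfer over wireless channels," *IEEE Trans. Commun.*, 2016.

[10] H. Tyagi and S. Watanabe, "Converses for secret key agreement and secure computing," *IEEE Trans. Inf. Theory*, vol. 61, no. 9, 2015.

[11] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, no. 3, 1993.

[12] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, no. 4, 1993.
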